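# Optimal Learning Curve and Sparse Recovery by an Annealed Coarse Gradient Descent Method for Binarized Activation Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional layer with binarized activation and sum pooling reports only how many of its $k$ patches fire. We ask how well its filter can be learned from finitely many samples, and whether a coarse gradient method can do that well. For the no-overlap network with Gaussian input, filter dimension $d$ and $m\sim\alpha d$ samples, we find the best possible accuracy as $k,d\to\infty$ at any relative speed. The optimal squared correlation with the true filter is $\cos\Theta$, where $\Theta\cos\Theta\cot(\Theta/2)=\alpha$ for $\alpha<2$, and $\Theta=0$ for $\alpha\ge2$. A coarse gradient method with an annealed surrogate and one memory term attains this whole curve. With soft thresholding, the same method learns any $s$-sparse filter to angle $O(1/k)+o(1)$ from just over twice the Donoho–Tanner number of samples, about $4s\log(d/s)$ when $s\ll d$. If the forward pass is kept binary, a factor $2\sqrt2$ in place of $2$ suffices for vanishing error.

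**Keywords:** binarized activation, sparse neural networks, coarse gradient, thresholding, sample complexity.

**AMS Subject Classifications:** 68T05, 90C26, 94A15.

## 1 Introduction

Binarized activations and sparse weights both lower the cost of running a neural network. Binarization also makes the empirical loss piecewise constant, so training relies on a substitute for the gradient, called the coarse gradient or straight-through estimator. It is natural to ask how much data such networks need, and whether this substitute wastes any of it.

Dinh and Xin [1] studied the two compression techniques together in the following model. An input $Z\in\mathbb R^{k\times d}$ consists of $k$ non-overlapping patches with independent standard Gaussian entries. With $\sigma(x)=\chi_{\{x>0\}}$, the labels of $m$ independent inputs are
$$y_j=\mathbf 1^T\sigma(Z^jw^*),\qquad j=1,\dots,m,\tag{1}$$
where $w^*$ is a unit vector with at most $s$ nonzero entries. Their method alternates a coarse gradient step, thresholding and normalization. Their analysis takes $m=\infty$ and describes a limit that is biased by the penalty. It therefore cannot tell how many samples binarization costs, or how many sparsity saves.

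**Contribution.** We keep the three operations of [1] and make two changes. The scale of the coarse gradient shrinks with the error, and a memory term compensates for reusing the samples. We prove three results.

- The method learns a sparse filter from $2+\varepsilon$ times the number of exact linear measurements that $\ell_1$ minimization needs. This holds uniformly in $k$ and $s$ (Theorem 1).
- With a binary forward pass, $\sqrt2$ times as many samples suffice (Corollary 1.1).
- Without sparsity, the accuracy of the method has a closed form at every sample ratio $m/d$, and *no estimator does better, whatever its running time* (Theorem 2).

The factor two comes from the jump of $\sigma$. Near $w^*$, half of the variance of the residual is linear in the error, and the other half acts as noise. Both halves shrink together, so the noise causes no error floor until the angle is of order $1/k$.

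**Outline.** Section 2 reviews earlier work and Section 3 defines the algorithm. The results are stated in Section 4 and proved in Section 5. Section 6 lists what remains open.

## 2 Related Work

The no-overlap model with ReLU activation was analyzed in [2]. The population theory of coarse gradients was developed in [3, 4]. Jeong, Xin and Yin [5] gave a finite-sample analysis for binary weights, and for model (1) their bound is of order $k^2d^2$ samples. Stability and generalization of straight-through training are studied in [6]. For $k=1$, model (1) is one-bit compressed sensing, where iterative thresholding has a nearly optimal rate [7]. For general $k$ it is a case of learning from label proportions [8, 9]. These works do not identify leading constants.

Our memory term is the Onsager correction of approximate message passing [10, 11], and the link between thresholding risk and sample thresholds is from [10]. The Bayes-optimal error for $k=1$ is proved in [12]. The closest work is by Troiani et al. [13]. For sequence models that include (1), and for *fixed* $k$, they give a message passing algorithm and a variational formula for the optimal error. Our algorithm can be viewed as a Gaussian approximation of theirs, combined with thresholding. Our estimates are uniform in $k$, so they cover layers with far more patches than weights. This matters most in the lower bound, because the labels are noiseless and each carries an unbounded amount of information.

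The Gaussian conditioning in Lemma 5.1 is due to [14, 15], and we use it in a form close to [16]. Proving optimality by integrating an algorithmic bound follows [17]. Computing the information in a new sample by a conditional central limit theorem follows [18]. The transport step at the end of Section 5.2 is in the spirit of the Hamilton–Jacobi method [19].

## 3 Preliminaries

Let $G$ be a standard normal variable, with density $\varphi$ and distribution function $\Phi$. Write $\theta(w,w')$ for the angle between two vectors. The population loss is
$$f(w)=\tfrac12\mathbb E\big(\mathbf 1^T\sigma(Zw)-\mathbf 1^T\sigma(Zw^*)\big)^2=\frac{k}{2\pi}\,\theta(w,w^*).$$
Let $A\in\mathbb R^{mk\times d}$ be the stack of the inputs, with rows indexed by sample $j$ and patch $i$. The soft-thresholding operator $S_\kappa(x)=\operatorname{sgn}(x)(|x|-\kappa)_+$ acts entrywise. The symbols $o_P$ and $O_P$ denote bounds in probability, and for vectors they refer to the Euclidean norm.

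**Definition 1.** Let $R(\kappa)=s(1+\kappa^2)+(d-s)\,\mathbb E(|G|-\kappa)_+^2$. Let $\kappa_*$ minimize $R$ on $[0,\infty)$, and put $\Psi(s,d)=R(\kappa_*)$.

This is the Donoho–Tanner number of Gaussian linear measurements at which $\ell_1$ minimization starts to recover an $s$-sparse vector [10, 20]. Clearly $\Psi(d,d)=d$. The bounds $c(1+\kappa)^{-3}e^{-\kappa^2/2}\le\mathbb E(|G|-\kappa)_+^2\le e^{-\kappa^2/2}$ give
$$\kappa_*^2\sim2\log(d/s),\qquad\Psi\sim2s\log(d/s)\qquad\text{as }s/d\to0.\tag2$$

**Definition 2.** For $q=\cos\Theta\in[0,1)$, let $I(q)=1/(\Theta\sin\Theta)$.

The function $I$ is increasing, while
$$(1-q)I(q)=\frac{\tan(\Theta/2)}{\Theta}\quad\text{decreases from }\frac2\pi\text{ to }\frac12\text{ as }q\uparrow1.\tag3$$

For a width $h\in(0,\pi/2]$, define the coarse activation, its surrogate derivative and a constant by
$$\sigma_h(x)=\Phi(x\cot h),\qquad\psi_h(x)=\frac{\varphi(x\cot h)}{\sin h},\qquad\nu_h=\mathbb E[\sigma_h'(G)\psi_h(G)].$$

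**Algorithm 1 (annealed coarse gradient descent, ACGD).** Choose $\kappa\ge0$ and widths $h_0=\pi/2,h_1,h_2,\dots$. Set $w^0=0$ and $z^0=0$. For $t=0,1,\dots$, with $h=h_t$, compute
$$\begin{aligned}
x^t&=Aw^t-z^t,\\
r_j^t&=k^{-1/2}\Big(y_j-\sum_i\sigma_h(x^t_{ji})\Big),\qquad g^t_{ji}=k^{-1/2}r^t_j\,\psi_h(x^t_{ji}),\\
\beta_t&=m\nu_h-k^{-1/2}\sum_{j,i}r^t_j\,\psi_h'(x^t_{ji}),\\
v&=\frac{\beta_tw^t+A^Tg^t}{\|g^t\|},\qquad u=S_\kappa(v),\qquad N=\#\{l:|v_l|\ge\kappa\},\\
w^{t+1}&=\frac u{\|u\|},\qquad z^{t+1}=\frac N{\|u\|}\,\frac{g^t}{\|g^t\|}.
\end{aligned}$$

Here $-A^Tg^t$ is the coarse gradient, $1/\beta_t$ is the step size and $z^t$ is the memory term. One iteration costs $O(mkd)$ operations. If a denominator vanishes the run counts as a failure, and the proofs show that this has vanishing probability.

Let $(X_i^*,X_i)$, $i\le k$, be independent standard normal pairs with correlation $\cos\theta$. Put $D_i=\sigma(X_i^*)-\sigma_h(X_i)$ and
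$$\mu(\theta,h)=\varphi(0)\,\mathbb E\psi_h(G\sin\theta),\qquad\Gamma(\theta,h)=k^{-2}\,\mathbb E\Big[\Big(\sum_iD_i\Big)^2\sum_i\psi_h(X_i)^2\Big].$$

**Lemma 3.1.** (Signal and noise) *For $h$ bounded away from zero, $\mu$ and $\Gamma$ lie between positive constants independent of $\theta$ and $k$. If $\theta\le h$, then*
$$\frac\Gamma{\mu^2}\le2\sin^2h\,\Big(1+\frac{\sqrt2}{k\sin h}\Big).\tag4$$
*If $k\to\infty$, and either $\theta\to h$ or $h=\pi/2$, then $\mu^2/\Gamma\to I(\cos^2h)$.*

*Proof.* Gaussian integration and the formula for orthant probabilities give
$$\mu=\frac1{2\pi\sin h\sqrt{1+\sin^2\theta\cot^2h}},\qquad K:=\mathbb E\psi_h(G)^2=\frac1{2\pi\sin h\sqrt{1+\cos^2h}},$$
$$V:=\mathbb ED_1^2=\frac{2\arccos(\cos\theta\cos h)-\arccos(\cos^2h)}{2\pi}.$$
Since $\mathbb ED_i=0$, we have $\Gamma=(1-1/k)VK+k^{-1}\mathbb E[D_1^2\psi_h(X_1)^2]$. This is bounded below because $|D_1|\ge\sigma_h(-|X_1|)$. It is at most $VK(1+\sqrt2/(k\sin h))$ because $\sup\psi_h^2\le\sqrt2K/\sin h$.

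For $\theta\in[0,h]$, $\mu$ is nonincreasing in $\theta$ and $V$ is nondecreasing. At $\theta=h$ we have $\mu=K$ and $K/V=I(\cos^2h)$, which is at least $1/(2\sin^2h)$ by (3). For $h=\pi/2$ nothing depends on $\theta$. ∎

## 4 Main Results

**Theorem 1.** (Sparse recovery) *Fix $\varepsilon\in(0,1]$ and $T\ge1$. Let $1\le s\le d$, $k\ge10/\varepsilon$ and*
$$m=\lceil(2+\varepsilon)\Psi(s,d)\rceil.$$
*Run ACGD with $\kappa=(1+\varepsilon/16)\kappa_*$ and*
$$\sin h_t=\max\Big\{(1-\varepsilon/8)^{t/2},\ \frac{10}{\varepsilon k}\Big\}.$$
*Then the probability that $\theta(w^t,w^*)\le h_t$ for all $1\le t\le T$ tends to one as $d\to\infty$, uniformly in $k$, $s$ and the $s$-sparse unit vector $w^*$.*

**Remark.** No lower bound on the nonzero weights is assumed, and extra samples can be discarded. Even a learner who is shown the support and all $mk$ hidden activations has worst-case error of order at least $s/(mk)$ for $s\ge2$ [21]. So the floor $1/k$ has the optimal order when $s$ is proportional to $d$.

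**Corollary 1.1.** (Binary forward pass) *For $t\ge1$, modify ACGD as follows. Compute $r^t$ with $\sigma$ in place of $\sigma_h$, and replace $\nu_h$ by $\varphi(0)\psi_h(0)$. Add to each $r_j^t$ an independent random sign times $\eta_t=\sqrt{\varepsilon h_t/(7\pi)}$. Keep $\kappa$ and take*
$$m=\lceil\sqrt2(2+\varepsilon)\Psi(s,d)\rceil,\qquad\sin h_t=\tfrac45(1-\varepsilon/8)^{(t-1)/2}\quad(t\ge1).$$
*Then the conclusion of Theorem 1 holds as $\min(k,d)\to\infty$.*

For $0<\alpha<2$, let $\Theta(\alpha)\in(0,\pi/2)$ be the root of
$$\Theta\cos\Theta\cot(\Theta/2)=\alpha,\tag5$$
which is unique by (3). For $\alpha\ge2$, let $\Theta(\alpha)=0$. Put $\theta_*(\alpha)=\arccos\sqrt{\cos\Theta(\alpha)}$.

**Theorem 2.** (Optimal learning curve) *Let $k,d\to\infty$ at any relative speed, with $m/d\to\alpha\in(0,\infty)$.*

*(i) Run ACGD with $\kappa=0$ and $\cot^2h_{t+1}=\alpha I(\cos^2h_t)$. For any unit vectors $w^*$ and each fixed $t\ge1$, we have $\theta(w^t,w^*)\to h_t$ in probability. Moreover $h_t\downarrow\theta_*(\alpha)$ as $t\to\infty$.*

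*(ii) Let $w^*$ be uniform on the sphere. For every estimator $\hat w$ computed from the $m$ samples, and every $\eta>0$,*
$$\mathbb P\big(\theta(\hat w,w^*)<\theta_*(\alpha)-\eta\big)\to0.$$

**Remark.** The minimax population loss is therefore $k(\theta_*(\alpha)+o(1))/(2\pi)$, and there is no computational gap at any $\alpha$. For $\alpha\approx0.91,\ 1.34,\ 1.69,\ 1.92$, the optimal angle is about $45^\circ,\ 33^\circ,\ 21^\circ,\ 11^\circ$. Applying (ii) on a known support shows that $\theta_*(m/s)$ is an asymptotic lower bound for sparse filters as $k,s\to\infty$. Taking $s=d$ shows that no algorithm can replace the constant $2$ in Theorem 1 by a smaller one.

## 5 Proof of Main Results

We work along an arbitrary sequence of instances with $d\to\infty$, and pass to subsequences freely. This gives the stated uniformity. Constants never depend on $k$.

### 5.1 Proof of Theorem 1

The first lemma expresses the iterates through a bounded number of Gaussian vectors. The next two treat the coarse gradient step and the thresholding step. Both allow the coefficients of those vectors to depend arbitrarily on the data. Constants here may depend on $\varepsilon$ and $T$.

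Since $\sigma_{\pi/2}$ and $\psi_{\pi/2}$ are constant and $\beta_0=0$, the first step ignores $w^0$. For the analysis we may thus set $w^0=w^*$, and the labels become a function of $Aw^0$.

Apply Gram–Schmidt to $w^0,w^1,\dots$ to get $e_0=w^*,e_1,\dots$, and to $g^0,g^1,\dots$ to get $p_0,p_1,\dots$. If step $t$ is degenerate, choose a new orthogonal unit vector supported on the first $t+1$ coordinates. Write
$$w^t=\sum_{l\le t}a_le_l,\qquad g^t/\|g^t\|=\sum_{l\le t}c_lp_l,$$
so that $a$ and $c$ are random unit vectors in $\mathbb R^{t+1}$.

**Lemma 5.1.** (Gaussian representation) *There are independent standard Gaussian vectors $\xi_l\in\mathbb R^{mk}$ and $\zeta_l\in\mathbb R^d$ such that, with $\xi=[\xi_0\cdots\xi_t]$ and $\zeta=[\zeta_0\cdots\zeta_t]$,*
$$Aw^t=\xi a+\sum_{l<t}\big(\langle\zeta_l,w^t\rangle+O_P(1)\big)p_l,\tag6$$
$$\frac{A^Tg^t}{\|g^t\|}=\zeta c+\sum_{l\le t}\Big(\frac{\langle\xi_l,g^t\rangle}{\|g^t\|}+O_P(1)\Big)e_l.\tag7$$

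*Proof.* Reveal $Ae_0,A^Tp_0,Ae_1,A^Tp_1,\dots$ in this order. Each query vector is determined by the earlier answers. Given those answers, the part of $A$ orthogonal to the earlier queries on both sides is standard Gaussian.

Obtain $\xi_l$ from $Ae_l$ by replacing its components along $p_0,\dots,p_{l-1}$ with fresh standard normal variables. Obtain $\zeta_n$ from $A^Tp_n$ by doing the same along $e_0,\dots,e_n$. Each of these vectors is standard Gaussian given the past, so they are independent. By construction,
$$Ae_l=\xi_l+\sum_{n<l}\big(\langle\zeta_n,e_l\rangle-\langle\xi_l,p_n\rangle\big)p_n,\qquad A^Tp_n=\zeta_n+\sum_{l\le n}\big(\langle\xi_l,p_n\rangle-\langle\zeta_n,e_l\rangle\big)e_l.$$
Sum these identities with weights $a_l$ and $c_n$. The terms $\langle\xi_l,p_n\rangle$ with $n<l$, and $\langle\zeta_n,e_l\rangle$ with $l\le n$, are the fresh variables. They account for the $O_P(1)$ errors. ∎

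**Lemma 5.2.** (Properties of the coarse gradient) *Let $m\to\infty$, with $h$ bounded away from zero. Suppose $x^t=\xi a+\Delta$ with $\|\Delta\|=o_P(\sqrt m)$, and let $\cos\theta=a_0$. Then $\|r^t\|^2=O_P(m)$, $\|g^t\|^2=m\Gamma(\theta,h)+o_P(m)$, and*
$$v=\lambda w^*+\zeta c+\Delta',\qquad\lambda=\sqrt m\,\frac{\mu(\theta,h)}{\sqrt{\Gamma(\theta,h)}},\tag8$$
*where $\Delta'\in\operatorname{span}(e_0,\dots,e_t)$ and $\|\Delta'\|=o_P(\sqrt m)$.*

*Proof.* Drop the superscript $t$. Let $\xi_{ji}\in\mathbb R^{t+1}$ be the rows of $\xi$, and let a subscript $j$ denote the block of sample $j$. Put
$$B_j=k^{-1/2}\sum_i\big(\xi_{ji}\psi_h(x_{ji})-a\psi_h'(x_{ji})\big),\quad\text{so that}\quad\xi^Tg+\beta a=\sum_jr_jB_j+m\nu_ha.$$
Mark with a bar the quantities computed at $\Delta=0$. For deterministic unit $a$, we have $\mathbb E\|\bar g_j\|^2=\Gamma$, and Gaussian integration by parts gives
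$$\mathbb E[\bar r_j\bar B_j]=(\mu,0,\dots,0)^T-\nu_ha.$$
The first term comes from the jump of $\sigma$ in the label.

Now let $a$ range over the unit ball. Both $\bar r_j$ and $\bar B_j$ are smooth in $a$. They and their derivatives in $a$ equal $k^{-1/2}$ times a sum of $k$ independent terms. These terms are odd in $\xi_{ji}$ almost everywhere and have polynomial growth. By the Marcinkiewicz–Zygmund inequality, all moments of the normalized sums are bounded uniformly in $k$.

Let $Y_j(a)$ be any of $\bar r_j^2$, $\|\bar B_j\|^2$, $\bar r_j\bar B_j$, $\|\bar g_j\|^2$ and $k^{-1}\sum_i\psi_h(\langle\xi_{ji},a\rangle)^2$. The Sobolev embedding $H^{t+1}\subset C^0$ on the ball and independence over $j$ give
$$\mathbb E\sup_a\Big|\frac1m\sum_j(Y_j-\mathbb EY_j)\Big|^2\le\frac Cm\sum_{|\gamma|\le t+1}\int\mathbb E|\partial^\gamma Y_1|^2\,da\le\frac{C'}m.\tag9$$
So the law of large numbers holds at the random $a$ as well.

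It remains to restore $\Delta$. We have $|r_j-\bar r_j|\le C\|\Delta_j\|$, and therefore
$$\|r-\bar r\|^2=o_P(m),\qquad\|r\|^2=O_P(m).\tag{10}$$
Let $M_j=\big((\sum_i\|\xi_{ji}\|^2)^{1/2}-\sqrt{k(t+1)}\big)_+$. The Gaussian Poincaré inequality gives $\mathbb EM_j^2\le1$. The Cauchy–Schwarz inequality gives $\|B_j-\bar B_j\|\le C(1+M_j/\sqrt k)\|\Delta_j\|$. Since $|r_j|,|\bar r_j|\le2\sqrt k$,
$$\begin{aligned}\|g_j-\bar g_j\|&\le C\big(|r_j-\bar r_j|+\|\Delta_j\|\big),\\ \|r_jB_j-\bar r_j\bar B_j\|&\le|r_j-\bar r_j|\,\|\bar B_j\|+C\big(|r_j|+M_j\big)\|\Delta_j\|.\end{aligned}\tag{11}$$
Summing over $j$ with the Cauchy–Schwarz inequality yields
$$\|g\|^2=m\Gamma+o_P(m),\qquad\xi^Tg+\beta a=(m\mu,0,\dots,0)^T+o_P(m).$$
Substituting into (7) proves (8). ∎

**Lemma 5.3.** (Properties of thresholding) *Let $\kappa$ be as in Theorem 1, and let $m/\Psi$ lie between positive constants. Let $v=\lambda w^*+\zeta c+\Delta'$, where $\lambda/\sqrt m$ is bounded, $\|\Delta'\|=o_P(\sqrt m)$ and $\|\Delta'\|_0=O_P(s)$. Then $u=S_\kappa(v)$ satisfies*
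$$\|u-\lambda w^*\|^2\le R(\kappa)+o_P(m),\qquad\zeta^Tu=Nc+o_P(m),\qquad\|u\|_0=O_P(s).$$

*Proof.* Put $E=u-\lambda w^*$, and let $\zeta_{(l)}$ be the rows of $\zeta$. Since $\lambda\zeta^Tw^*=O_P(\sqrt m)$, we may replace $\zeta^Tu$ by $\zeta^TE$.

*Case 1: $s/d$ is bounded below.* Then $m$ is of order $d$, $\kappa$ is bounded, and the last claim is trivial. First take $\lambda$ and $c$ deterministic and $\Delta'=0$. The coordinates are independent and $|E_l|\le\kappa+\|\zeta_{(l)}\|$. Since $x-S_\kappa(x)$ is nondecreasing and bounded by $\kappa$, we have $\mathbb EE_l^2\le1+\kappa^2$. If $w_l^*=0$, then $\mathbb EE_l^2=\mathbb E(|G|-\kappa)_+^2$. Integration by parts gives $\mathbb E[\zeta_{(l)}E_l]=c\,\mathbb P(|v_l|\ge\kappa)$. Chebyshev's inequality proves the claims for these parameters.

Next, perturb $v$ and $\lambda w^*$ by vectors of norm at most $\eta\sqrt d$. With probability tending to one, this changes $\|E\|$ by $O(\eta\sqrt d)$ and $\zeta^TE$ by $O(\eta d)$. It changes $N$ by at most
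$$\eta d+\#\{l:\big||v_l|-\kappa\big|\le\sqrt\eta\}\le(\eta+2\sqrt\eta)d+o_P(d).$$
Approximate $(\lambda/\sqrt m,c)$ by a point of a fixed finite net, absorb $\Delta'$ in the perturbation, and let $\eta\to0$.

*Case 2: $s/d\to0$.* By (2), $s=o(m)$, $s\kappa^2=O(m)$ and $\kappa^2\ge(2+\varepsilon/8)\log(d/s)$ eventually. Let $J_0=\{l:\|\zeta_{(l)}\|\ge\kappa\}$. The chi-square tail bound gives $\mathbb E(|J_0|+\|\zeta_{J_0}\|_F^2)=o(s)$.

Let $S$ be the support of $w^*$. Every $l$ with $|v_l|\ge\kappa$ lies in $J=S\cup J_0\cup\operatorname{supp}\Delta'$. Hence $\|u\|_0\le N\le|J|=O_P(s)=o_P(m)$. Also
$$\|E_S\|\le\kappa\sqrt s+\|\zeta_S\|_F+\|\Delta'\|=\kappa\sqrt s+o_P(\sqrt m),\qquad\|E_{S^c}\|\le\|\zeta_{J_0}\|_F+\|\Delta'\|=o_P(\sqrt m).$$
This proves the first claim. Finally, $\|\zeta_J\|_F^2\le\kappa^2|J|+\|\zeta_{J_0}\|_F^2=O_P(m)$, so
$$\|\zeta^TE\|\le\|\zeta_S\|_F\|E_S\|+\|\zeta_J\|_F\|E_{S^c}\|=o_P(m).\qquad∎$$

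*Proof of Theorem 1.* We prove three statements by induction on $t$:

1. $x^t=\xi a+o_P(\sqrt m)$.
2. Each of $e_0,\dots,e_t$ has $O_P(s)$ nonzero entries.
3. $\theta(w^t,w^*)\le h_t$ with probability tending to one.

They hold at $t=0$ because $w^0=w^*$. Assume them at $t$. We have $R(\kappa)\le(1+\varepsilon/16)^2\Psi\le(1+\varepsilon/7)\Psi$ and $\sqrt2/(k\sin h_t)\le\varepsilon/7$. Lemmas 5.2 and 5.3 together with (4) give
$$\Big\|\frac u\lambda-w^*\Big\|^2\le\frac{R(\kappa)}m\,\frac\Gamma{\mu^2}+o_P(1)\le\frac{(1+\varepsilon/7)^2}{1+\varepsilon/2}\sin^2h_t+o_P(1).\tag{12}$$
The last fraction is at most $1-19\varepsilon/147<1-\varepsilon/8$. Thus $\|u/\lambda-w^*\|\le\sqrt{1-\varepsilon/8}\,\sin h_t\le\sin h_{t+1}$ with probability tending to one. This gives statement 3 at $t+1$, and shows that $\|u\|/\sqrt m$ is bounded below.

Statement 2 follows from $\|u\|_0=O_P(s)$. Lemma 5.3 also gives
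$$\sum_{l\le t}\langle\zeta_l,w^{t+1}\rangle p_l=\frac N{\|u\|}\sum_{l\le t}c_lp_l+o_P(\sqrt m)=z^{t+1}+o_P(\sqrt m).\tag{13}$$
By (6), this is statement 1 at $t+1$. ∎

### 5.2 Proof of Theorem 2

Write $w^*=w/\|w\|$. Give the learner an extra observation
$$U=\sqrt{\tau d}\,w+\zeta',$$
where $\tau\ge0$ and $\zeta'$ is an independent standard Gaussian vector. We will compare the information gained by adding a sample with the information gained by increasing $\tau$.

For $0\le\alpha<2$, let $q(\alpha,\tau)\in[0,1)$ solve
$$\frac q{1-q}=\tau+\alpha I(q),\quad\text{that is,}\quad(1+\tau)(1-q)=1-\alpha(1-q)I(q).\tag{14}$$
By (3) the solution exists and is unique. By the implicit function theorem it is $C^1$ in $(\alpha,\tau)$. It satisfies $q(\alpha,0)=\cos\Theta(\alpha)$. For $\alpha\le\bar\alpha<2$, the last expression in (14) is bounded below by a positive constant when $q$ is near $1$. Hence
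$$1-q(\alpha,\tau)\ge c(\bar\alpha)/(1+\tau).\tag{15}$$

**Lemma 5.4.** (Angle descent with side information) *Let $k,d\to\infty$, $m/d\to\alpha>0$ and $\|w\|\to1$ in probability, and let the strength of $U$ tend to $\tau$. Define $\cot^2h_{t+1}=\tau+\alpha I(\cos^2h_t)$. Run ACGD with $N=d$ and*
$$u=v+\sqrt{\tau/b_t}\;U,\qquad b_t=\alpha I(\cos^2h_t).$$
*Then $\theta(w^t,w^*)\to h_t$ in probability for each $t\ge1$. As $t\to\infty$, $\cos^2h_t$ increases to $q(\alpha,\tau)$ if $\alpha<2$, and to $1$ otherwise.*

*Proof.* Apply Lemma 5.1 conditionally on $(w,\zeta')$, so that $\zeta$ is independent of $\zeta'$. Assume inductively that $x^t=\xi a+o_P(\sqrt m)$ and, if $t\ge1$, that the angle converges. Lemmas 3.1 and 5.2 give
$$u=\sqrt d\,\frac{b_t+\tau}{\sqrt{b_t}}\,w^*+\zeta c+\sqrt{\tau/b_t}\,\zeta'+o_P(\sqrt d).$$
The Gram matrix of $w^*,\zeta_0/\sqrt d,\dots,\zeta_t/\sqrt d,\zeta'/\sqrt d$ tends to the identity. Hence $\cot\theta(u,w^*)\to\sqrt{b_t+\tau}$ and $\zeta^Tu=dc+o_P(d)$. The second fact gives (13) and closes the induction.

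Since $I$ is increasing, $\cos^2h_t$ increases to the smallest solution of (14), or to $1$ if there is none. By (3) there is none when $\alpha\ge2$. ∎

The case $\tau=0$ is part (i). Part (ii) is vacuous for $\alpha\ge2$, so fix $\alpha<2$. Take $w\sim\mathcal N(0,\mathrm{Id}/d)$, which makes $w^*$ uniform.

For $n\le m$, let $\mathcal D$ consist of $U$ and the first $n$ samples. Let $\rho$ be the law of $w$ given $\mathcal D$, with mean $\bar w$ and covariance $\Sigma$, and put $Q=\|\bar w\|^2$. The symbol $\iint$ denotes an average over two independent draws from $\rho$, and $\theta$ under it is their angle.

Let $P_k(\theta)$ be the probability that two filters at angle $\theta$ give the same label to a fresh input. They disagree on $M\sim\operatorname{Bin}(k,\theta/\pi)$ patches, and each such patch contributes a fair sign. So $P_k(\theta)\le\mathbb E(M+1)^{-1/2}\le(\mathbb E(M+1)^{-1})^{1/2}$. Fourier inversion gives $P_k(\theta)=\frac1{2\pi}\int_{-\pi}^\pi(1-\frac\theta\pi(1-\cos x))^k\,dx$. From these two facts,
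$$\sqrt k\,P_k(\theta)\le\sqrt{\pi/\theta},\qquad\sqrt k\,P_k(\theta)\to(2\theta)^{-1/2}\ \text{ locally uniformly on }(0,\pi).\tag{16}$$

**Lemma 5.5.** (The posterior does not collapse) *There is $B=B(\alpha)>0$ with the following property. Put $\theta_0=(2+\tau)^{-B}$ and $W=\iint\theta^{-1/2}\chi_{\{\theta\le\theta_0\}}$. For large $d$, and for all $k$, $\tau\ge0$ and $n\le m$, we have $\mathbb EW^{1/4}\le2^{-d/4}$.*

*Proof.* Let $\rho_U$ be the law of $w$ given $U$ alone. For a label vector $y$, let $\mathcal V_y$ be the set of filters that produce $y$. Put $\ell_y=\rho_U(\mathcal V_y)$, and let $N_y$ be the integral of $\theta^{-1/2}\chi_{\{\theta\le\theta_0\}}$ over $\mathcal V_y^2$ under $\rho_U^{\otimes2}$. Given $U$ and the inputs, $y$ occurs with probability $\ell_y$, and then $W=N_y/\ell_y^2$. Hölder's inequality gives
$$\big(\mathbb EW^{1/4}\big)^4=\Big(\mathbb E\sum_y\ell_y^{1/2}N_y^{1/4}\Big)^4\le\Big(\mathbb E\sum_y\ell_y^{2/3}\Big)^3\,\mathbb E\sum_yN_y.$$
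Unconditionally, the labels are independent $\operatorname{Bin}(k,1/2)$ variables. By Jensen's inequality, $\mathbb E\sum_y\ell_y^{2/3}\le\sum_y(\mathbb E\ell_y)^{2/3}\le(Ck^{1/6})^n$.

Let $w,w'$ be independent given $U$, with angle $\theta$. Then $\mathbb E\sum_yN_y=\mathbb E[\theta^{-1/2}P_k(\theta)^n;\,\theta\le\theta_0]$. By (16) the powers of $k$ cancel, leaving
$$\big(\mathbb EW^{1/4}\big)^4\le C^n\,\mathbb E\big[\theta^{-(n+1)/2};\ \theta\le\theta_0\big].\tag{17}$$

The pair $(w,w')$ is Gaussian with correlation $\tau/(1+\tau)$. Given $w$, the part of $w'$ orthogonal to $w$ is a centered isotropic Gaussian vector. Its coordinate variance is at least $1/(d(1+\tau))$, and it is independent of the parallel part. If $\theta\le x\le1$, its length is at most $2x$ times that of the parallel part.

A standard Gaussian vector in $\mathbb R^l$ has length at most $r$ with probability at most $(r\sqrt{e/l})^l$. Also $\mathbb E\|w'\|^{d-1}\le C^{d-1}$. Therefore
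$$\mathbb P(\theta\le x)\le(Cx\sqrt{1+\tau})^{d-1}.$$
Summing over dyadic ranges bounds (17) by $C^d(1+\tau)^{d/2}\theta_0^{\,d-1-(n+1)/2}$. For large $d$ the last exponent is at least $(2-\alpha)d/4$. It now suffices to take $B$ large. ∎

For a probability measure $\rho$ on nonzero filters, let $y(w)=\mathbf 1^T\sigma(Zw)$, with $w\sim\rho$ and $Z$ a fresh input. With $H$ the Shannon entropy, define
$$\mathcal H(\rho)=H\big(y(w)\mid Z\big)-\tfrac12\log k,\qquad F(q)=\tfrac12\log(e\arccos q).$$
Note that $F'=-I/2$.

**Lemma 5.6.** (Entropy of a new label) *Every $\rho$ satisfies $\mathcal H(\rho)\ge-\log\big(\sqrt\pi\iint\theta^{-1/2}\big)$. Consider a deterministic sequence of measures, with $k\to\infty$, such that $\theta\to\Theta\in(0,\pi)$ in $\rho^{\otimes2}$-probability. Suppose also that $\iint\theta^{-1/2}\chi_{\{\theta\le\theta_1\}}\to0$ for some fixed $\theta_1>0$. Then $\liminf\mathcal H(\rho)\ge F(\cos\Theta)$.*

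*Proof.* Let $\bar y=\int y(w)\,\rho(dw)$, and let $\upsilon$ be an independent uniform variable on $[0,1]$. Let $p$ be the density of $(y(w)-\bar y+\upsilon)/\sqrt k$ given $Z$. Then
$$\mathcal H(\rho)=-\mathbb E\int p\log p,\qquad\mathbb E\int p^2=\iint\sqrt k\,P_k(\theta).$$
Jensen's inequality and (16) give the first claim.

Let $\gamma$ be the density of $\mathcal N(0,\Theta/(2\pi))$. By (16) and the hypotheses, $\mathbb E\int p^2\to(2\Theta)^{-1/2}=\int\gamma^2$. For fixed $w$, the variable $y(w)-\bar y$ is a sum of $k$ i.i.d. centered terms bounded by $1$. Their variance is
$$\frac1\pi\int\theta(w,w')\,\rho(dw')-\frac1{2\pi}\iint\theta,$$
which tends to $\Theta/(2\pi)$ in $\rho$-probability. The Berry–Esseen theorem gives $\mathbb E\int p\gamma\to\int\gamma^2$. Consequently $\mathbb E\int(p-\gamma)^2\to0$.

Place all the inputs on one probability space, and pass to a subsequence on which $p\to\gamma$ almost everywhere. Fatou's lemma, applied to $p^2-p\log p\ge0$, gives
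$$\liminf\mathcal H(\rho)\ge-\int\gamma\log\gamma=\tfrac12\log(e\Theta).\qquad∎$$

We use two standard identities for a Gaussian channel $\sqrt\gamma\,X+\mathcal N(0,\mathrm{Id})$ whose input has all moments finite [22, 23]. If $\Sigma$ is the posterior covariance, the derivative in $\gamma$ of the mutual information is $\frac12\mathbb E\operatorname{tr}\Sigma$. The derivative of $\mathbb E\operatorname{tr}\Sigma$ is $-\mathbb E\operatorname{tr}\Sigma^2$.

Writing $\mathrm{MI}$ for mutual information, set $J_n(\tau)=\frac1d\big(\mathrm{MI}(w;\mathcal D)-\frac n2\log k\big)$. Apply the two identities conditionally on the samples, and use the chain rule. This gives
$$J_0=\tfrac12\log(1+\tau),\qquad J_n'=\tfrac12(1-\mathbb EQ),\qquad J_{n+1}-J_n=\tfrac1d\,\mathbb E\mathcal H(\rho).\tag{18}$$
It also shows that $\mathbb EQ$ is nondecreasing in $\tau$, and that
$$\int_0^\infty\mathbb E\operatorname{tr}\Sigma^2\,d\tau\le1/d.\tag{19}$$
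From now on $q=q(n/d,\tau)$ and $\delta_n(\tau)=\mathbb EQ-q$. Thus $\delta_n$ measures the advantage of the best estimator over ACGD.

**Lemma 5.7.** (Information per sample) *There is a constant $C_\alpha$, depending only on $\alpha$, such that $L(\tau)=C_\alpha(2+\tau)\log(2+\tau)$ has the following property. For each fixed $\bar\tau$, uniformly in $n\le m$ and $\tau\le\bar\tau$:*

*(a) $\mathbb E(q-Q)_+\to0$.*

*(b) $\mathbb E\mathcal H(\rho)\le F(q)+o(1)$.*

*(c) $\mathbb E\mathcal H(\rho)\ge F(q)-L(\tau)\delta_n(\tau)-\mathcal E_n(\tau)$, where $\mathcal E_n\ge0$ and $\max_n\int_0^{\bar\tau}\mathcal E_n\,d\tau\to0$.*

*Proof.* Take any sequence along which $(n/d,\tau)$ converges, and let $q_\infty$ be the limit of $q$. If $n/d$ has a positive limit, Lemma 5.4 gives a $\mathcal D$-measurable unit vector $\tilde w$ with $\theta(\tilde w,w)\to h$ in probability, where $\cos^2h$ is as close to $q_\infty$ as we wish. If $n/d\to0$, then $\tilde w=U/\|U\|$ has this property with $\cos^2h=q_\infty$. Since $\sqrt Q\ge\mathbb E[\langle\tilde w,w\rangle\mid\mathcal D]$ and $\langle\tilde w,w\rangle\to\cos h$ in $L^1$, part (a) follows.

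Predict a new label by $\mathbf 1^T\sigma_h(Z\tilde w)$. By the formula for $V$ in Lemma 3.1, the mean squared error is $k(\arccos(\cos^2h)+o(1))/(2\pi)$. An integer variable that can be predicted with mean squared error $M$ has conditional entropy at most $\frac12\log(2\pi e(M+\frac1{12}))$. This proves (b).

For (c), Lemma 5.6 gives
$$\mathcal H(\rho)\ge-C(\bar\tau)-4W^{1/4}.\tag{20}$$
By Lemma 5.5, the function $\mathcal E_n:=(F(q)-L\delta_n-\mathbb E\mathcal H)_+$ is therefore bounded on $[0,\bar\tau]$. By (19), the set of $\tau$ with $\mathbb E\operatorname{tr}\Sigma^2>d^{-1/2}$ has measure at most $d^{-1/2}$. So it is enough to show $\mathcal E_n(\tau)\to0$ along sequences with $\mathbb E\operatorname{tr}\Sigma^2\to0$.

For two draws from $\rho$, we have
$$\iint(\langle w,w'\rangle-Q)^2=\operatorname{tr}\Sigma^2+2\bar w^T\Sigma\bar w.$$
Each draw has the prior as its unconditional law, so its norm tends to one. Combining this with Lemma 5.5 and (a), there is an event of probability tending to one on which
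$$\iint|\cos\theta-Q|\le o(1),\qquad W\le o(1),\qquad Q\ge q-o(1),$$
with deterministic error terms. On this event $Q\le\cos\theta_0+o(1)$, so $1-Q\ge\theta_0^2/5$ for large $d$. Lemma 5.6, applied along subsequences on which $Q$ converges, gives $\mathcal H(\rho)\ge F(Q)-o(1)$ uniformly on the event.

If $Q\ge q$, then (3) and the inequality $(1-x)\log\frac1{1-x}\le x$ give
$$F(q)-F(Q)\le\log\frac{1-q}{1-Q}\le\frac{Q-q}{1-q}\Big(1+\log\frac1{1-Q}\Big)\le L(\tau)(Q-q).$$
The last step uses (15) and $\theta_0=(2+\tau)^{-B}$, and it fixes $C_\alpha$ independently of $\bar\tau$. If $Q<q$, then $F(Q)\ge F(q)$ and $q-Q=o(1)$. In both cases $\mathcal H(\rho)\ge F(q)-L(\tau)(Q-q)-o(1)$ on the event. Take expectations, using (20) and $Q-q\ge-1$ on its complement. ∎

*Proof of Theorem 2(ii).* With $q=q(\alpha',\tau)$, define
$$J^*(\alpha',\tau)=\alpha'F(q)+\frac\tau2(1-q)-\frac q2-\frac12\log(1-q).$$
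Equation (14) says that the right side is stationary in $q$. Hence
$$\partial_{\alpha'}J^*=F(q),\qquad\partial_\tau J^*=\tfrac12(1-q),\qquad J^*(0,\tau)=\tfrac12\log(1+\tau).$$

Let $\tau(x)$ solve $\tau'=2L(\tau)$ with $\tau(0)=0$. Since $\int^\infty d\tau/L(\tau)=\infty$, this solution does not blow up. We may therefore use Lemma 5.7 with $\bar\tau=\tau(4)$. Define the gap
$$\mathcal G_n(x)=J^*(n/d,\tau(x))-J_n(\tau(x)).$$
By (18), $\mathcal G_0=0$ and $\mathcal G_n'=L\delta_n$, where the right side is evaluated at $\tau(x)$. Summing Lemma 5.7(b) over $n$ gives
$$\mathcal G_m(0)\ge-o(1).\tag{21}$$

Uniformly in $n<m$ and $x\in[0,3]$, Lemma 5.7(c) gives
$$\mathcal G_{n+1}(x)\le\mathcal G_n(x)+\frac{\mathcal G_n'(x)+\mathcal E_n(\tau(x))+o(1)}d\le\mathcal G_n\Big(x+\frac1d\Big)+\frac{\mathcal E_n(\tau(x))+o(1)}d.$$
The second inequality holds because $\mathbb EQ\in[0,1]$ is nondecreasing in $\tau$, while $L$ and $q$ are uniformly continuous on this range. Iterate down to $\mathcal G_0=0$ and integrate over $x\in[0,1]$. This gives $\int_0^1\mathcal G_m\,dx\le o(1)$. Together with (21), it implies
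$$\int_0^1(1-x)\,L\,\delta_m\,dx=\int_0^1\mathcal G_m\,dx-\mathcal G_m(0)\le o(1).$$
Since $\delta_m\ge-o(1)$ by Lemma 5.7(a), we conclude that $\int_0^{1/2}|\delta_m(\tau(x))|\,dx\to0$.

By this and (19), we can choose $\tau_d\to0$ such that $\delta_m(\tau_d)\to0$ and $\mathbb E\operatorname{tr}\Sigma^2\to0$ at $(m,\tau_d)$. There, Lemma 5.7(a) gives $Q\to\cos\Theta(\alpha)$ in $L^1$.

Any unit estimator $\hat w$ is a function of $\mathcal D$ and of independent randomness. Hence $\mathbb E\langle\hat w,w-\bar w\rangle^2\le\mathbb E\|\Sigma\|_{\rm op}\to0$, and
$$\langle\hat w,w^*\rangle\le\sqrt Q+o_P(1)=\cos\theta_*(\alpha)+o_P(1).\qquad∎$$

### 5.3 Proof of Corollary

Apply Lemma 5.1 conditionally on the random signs. We show that Lemma 5.2 still holds for $t\ge1$, with the same $\mu$ and with $\Gamma=(\theta/\pi+\eta_t^2)K$. The expectations are computed as before, with $\sigma'$ a Dirac mass and an $O(1/k)$ error in $\Gamma$. Only (9) and (10) used smoothness of the forward pass.

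*Step 1: the perturbation is small in every entry.* For $l\ge1$, the signs add to $g^l$ a signed sum of $m$ orthogonal vectors of bounded length. By induction, its squared norm is $m\eta_l^2K+o_P(m)$. Consider the span of $g^0,\dots,g^{l-1}$ and the remaining part of $g^l$. This span is independent of the new signs, so the projection of the signed sum on it is $O_P(1)$.

Thus each $g^l$ has norm of order $\sqrt m$, and distance of order $\sqrt m$ from the span of its predecessors. By (6), $\Delta$ lies in the span of $g^0,\dots,g^{t-1}$. It follows that $\Delta=\sum_{l<t}o_P(1)\,g^l$. Put $b_j=\max_i|\Delta_{ji}|$. Since $|g^l_{ji}|\le C|r_j^l|/\sqrt k$, we get
$$k\sum_jb_j^2=o_P(m).\tag{22}$$

*Step 2: the residual is stable.* For unit $a$ and real $b$, define
$$\mathbb G_j(a,b)=k^{-1/2}\sum_i\big(\sigma(\langle\xi_{ji},a\rangle+b)-\Phi(b)\big).$$
Let $\omega_j(\gamma)$ be its largest oscillation over pairs with $\|a-a'\|+|b-b'|\le2\gamma$. Half-spaces in fixed dimension form a VC class. So this empirical process is asymptotically equicontinuous, and each moment of its supremum is bounded uniformly in $k$ [24, §§2.5, 2.6, 2.14]. Hence $\lim_{\gamma\to0}\limsup_k\mathbb E\omega_j(\gamma)^2=0$.

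Fix $\gamma<1$ and a finite $\gamma$-net of the sphere, and let $a'$ be the net point nearest to $a$. Redefine $\bar r$ as the residual at $\xi a'$, with the same random signs. Since $\sigma$ is monotone, $r_j$ lies between the residuals at $\xi a\pm b_j\mathbf 1$. Therefore
$$|r_j-\bar r_j|\le\omega_j(\gamma)+\sqrt k\,b_j/\gamma.$$
When $b_j>\gamma$, this follows from the trivial bound $\sqrt k$. By (22) and Markov's inequality, $\|r-\bar r\|^2/m\to0$ in probability if we let $k,d\to\infty$ and then $\gamma\to0$. This replaces (10).

For each net point, the remaining dependence on $a$ is smooth, so (9) applies. Replacing $a$ by $a'$ in the residual changes the expectations by $O(\sqrt\gamma)$. The bounds (11) are unchanged. Letting $\gamma\to0$ proves (8).

*Step 3: the angle decreases.* The first iteration is unmodified. It gives $\|u/\lambda-w^*\|^2\le\pi/(4\sqrt2)+o_P(1)$, and $\pi/(4\sqrt2)<16/25=\sin^2h_1$.

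All later widths satisfy $h\le1$. In this range, $\sin^2h\ge h^2-h^4/3$ implies $h\sqrt{1+\cos^2h}\le\sqrt2\sin h$. For $\theta\le h$ we have $\mu\ge K$, and so
$$\frac\Gamma{\mu^2}\le\Big(1+\frac\varepsilon7\Big)\frac h{\pi K}\le\Big(1+\frac\varepsilon7\Big)\,2\sqrt2\,\sin^2h.$$
With the new value of $m$, this gives (12) again. The induction of Section 5.1 completes the proof. ∎

## 6 Conclusion

For the no-overlap binarized network with many patches, we found the optimal learning curve (5) and a coarse gradient method that attains it. With thresholding, the method learns sparse filters from just over twice the samples of $\ell_1$ compressed sensing.

Several questions remain open. Our bounds hold for a fixed number of iterations, so they reach the floor $1/k$ only when $k$ is bounded or grows slowly with $d$. For larger $k$ they give vanishing error without a rate. We do not show that $2\Psi$ is optimal among efficient methods when $s<d$, or that $2\sqrt2$ is optimal for a binary forward pass. The $\ell_0$ and transformed-$\ell_1$ penalties of [1] would need their own versions of Lemma 5.3.
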